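# A SHORT PROOF OF DENARDO'S THEOREM ON MONOTONE N-STAGE CONTRACTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This article gives a short proof of the main theorem of Denardo [6, Theorem 4]. The theorem concerns optimization problems in which each policy has a monotone operator on the bounded functions. These operators do not increase distances, and their $N$th powers are contractions, with $N$ and the contraction constant common to all policies. The maximization operator $A$ is assumed to preserve boundedness. The chief conclusion is that the optimal return function $f$ is the only bounded solution of $Av=v$. The case $N=1$ is the familiar theorem on discounted problems [6, Theorem 3]. The general case is harder because no power of $A$ need be a contraction [6, §5] and the suprema defining $A$ need not be attained.

Our proof measures only the amount by which one function exceeds another. For this one-sided distance, a single use of the triangle inequality bounds the return of a policy from above and from below. Unlike the usual two-sided error bound, these bounds survive maximization over policies. They show at once that $f$ is bounded and that no other function can be a fixed point of $A$, and one further line shows that $f$ is a fixed point.

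The only earlier proof under the full hypotheses that we know of is the original one. It constructs the fixed point of an auxiliary contraction in order to bound $f$. It then proves a comparison lemma by means of a pointwise maximum, an induction and an argument by contradiction, and it uses a second maximum to identify the auxiliary fixed point with $f$. None of these steps is needed here.

The later treatments known to us assume more. Kozen and Ruozzi [8] streamline the case $N=1$: they show that $A$ is a contraction, construct its fixed point, and identify it by two coinductions. Our argument for $Af=f$ dispenses with these steps as well. Bertsekas and Shreve [3, Chap. 4] and Peng, Stachurski and Yeh [12] impose conditions that make a power of $A$ a contraction. The order-theoretic optimality theorems of Sargent and Stachurski [14, §5] and of Peng, Stachurski and Yang [11] require the suprema to be attained.

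The ingredients of the proof are old. One-sided distances are standard in the study of monotone nonexpansive maps; see Crandall and Tartar [5], Gaubert and Vigeral [7], and Akian, Gaubert and Hochart [1]. For $N=1$, upper and lower bounds in terms of $Av-v$ go back to MacQueen [9] and Porteus [13]; see also Bertsekas [2, Chap. 2]. The telescoping sum in Lemma 1 is Denardo's, as are the step from $f\le Af$ to $Af\le A(Af)$ and the arguments for parts (a), (c) and (e) of Theorem 1. Rearranging the triangle inequality, instead of summing a geometric series, follows Palais [10]. Our contribution is to establish the one-sided bounds first, for every $N$, and to obtain the fixed point from them.

The assumptions are stated in §2, and the whole proof is in §§3–4. In §5 the same bounds show that, under the same assumptions, successive approximations converge geometrically from every bounded starting function. For $N>1$, convergence is obtained in [6] under these assumptions for starting functions below $f$. Two examples in §6 mark the limits of the results. The only outside result used is Banach's theorem, which is stated in the Appendix.

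**2. The assumptions.** We keep the notation of [6]. Each point $x$ of a nonempty set $\Omega$ has a nonempty decision set $D_x$. A *policy* $\delta$ is any choice of one decision $\delta_x\in D_x$ for every $x$. Let $V$ be the complete metric space of bounded real functions on $\Omega$, with $\rho(u,v)=\sup_x|u(x)-v(x)|$. Inequalities and suprema of functions are pointwise, and real numbers are identified with constant functions.

Given a real number $h(x,d,v)$ for each $x\in\Omega$, $d\in D_x$ and $v\in V$, put

$$(H_\delta v)(x)=h(x,\delta_x,v),\qquad (Av)(x)=\sup_{d\in D_x}h(x,d,v).$$

As in [6], each $H_\delta$ and $A$ are assumed to map $V$ into $V$. Since decisions are chosen separately at each point, $Av=\sup_\delta H_\delta v$, and for each $v\in V$ and $\epsilon>0$ there is a policy $\delta$ with

$$H_\delta v\ge Av-\epsilon. \tag{1}$$

An operator $B$ on $V$ is *monotone* if $u\le v$ implies $Bu\le Bv$. It has *modulus at most* $k$ if $\rho(Bu,Bv)\le k\rho(u,v)$ for all $u,v\in V$.

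MONOTONICITY ASSUMPTION. *Every $H_\delta$ is monotone.*

$N$-STAGE CONTRACTION ASSUMPTION. *There are an integer $N\ge1$ and a number $c\in[0,1)$ such that, for every $\delta$, the operator $H_\delta$ has modulus at most $1$ and $H_\delta^N$ has modulus at most $c$.*

The first assumption makes $A$ monotone. The second, with Banach's theorem, gives $H_\delta^N$ a unique fixed point $v_\delta$, the *return function* of $\delta$. Define

$$f=\sup_\delta v_\delta,\qquad Ev=\sup_\delta H_\delta^Nv,\qquad K=\frac{N}{1-c}.$$

**3. A one-sided distance.** For $u,v\in V$, let $\sigma(u,v)$ be the least $t\ge0$ such that $u\le v+t$. Then $\sigma$ obeys the triangle inequality, $\sigma(u,v)=0$ exactly when $u\le v$, and $\rho(u,v)=\max\{\sigma(u,v),\sigma(v,u)\}$.

If $B$ is monotone and has modulus at most $k$, then

$$\sigma(Bu,Bv)\le k\,\sigma(u,v), \tag{2}$$

because $t=\sigma(u,v)$ gives $Bu\le B(v+t)\le Bv+kt$.

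LEMMA 1. *Under the monotonicity and $N$-stage contraction assumptions, every $\delta$ and every $v\in V$ satisfy*

$$\sigma(v,v_\delta)\le K\sigma(v,H_\delta v),\qquad \sigma(v_\delta,v)\le K\sigma(H_\delta v,v).$$

*Proof.* Write $H=H_\delta$. Since $v_\delta=H^Nv_\delta$, the triangle inequality and (2) give

$$\sigma(v,v_\delta)\le\sum_{i=0}^{N-1}\sigma(H^iv,H^{i+1}v)+\sigma(H^Nv,H^Nv_\delta)\le N\sigma(v,Hv)+c\,\sigma(v,v_\delta).$$

Rearranging yields the first inequality. The same line, with the two arguments of every $\sigma$ exchanged, yields the second. ∎

**4. The functional equation.** We now prove all five parts of [6, Theorem 4].

THEOREM 1 (Denardo). *Under the monotonicity and $N$-stage contraction assumptions, the following hold for every $\delta$ and every $v\in V$:*

(a) *$H_\delta$ has exactly one fixed point, namely $v_\delta$;*

(b) *$\rho(v_\delta,v)\le K\rho(H_\delta v,v)$;*

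(c) *$E$ maps $V$ into $V$ and has modulus at most $c$;*

(d) *$f$ belongs to $V$ and is the only fixed point in $V$ of $A$, and also of $E$;*

(e) *$\rho(A^Nv,f)\le c\rho(v,f)$ whenever $v\le f$.*

*Proof.* The function $H_\delta v_\delta$ is fixed by $H_\delta^N$, and so is any fixed point of $H_\delta$. Each therefore equals $v_\delta$, which proves (a). Part (b) is immediate from Lemma 1.

We turn to the main point, which is (d) for $A$. Let $v\in V$. *Every* policy satisfies $H_\delta v\le Av$, so Lemma 1 gives $v_\delta\le v+K\sigma(Av,v)$. Hence

$$f\le v+K\sigma(Av,v). \tag{3}$$

Since $f$ is also bounded below by any $v_\delta$, it belongs to $V$. For each $\epsilon>0$, *some* policy satisfies (1), and for that policy Lemma 1 gives $v\le v_\delta+K[\sigma(v,Av)+\epsilon]$. As $v_\delta\le f$ and $\epsilon$ is arbitrary,

$$v\le f+K\sigma(v,Av). \tag{4}$$

By (3) and (4), $Av=v$ forces $v=f$. Conversely, $v_\delta=H_\delta v_\delta\le Af$ for every $\delta$, so $f\le Af$. Then $Af\le A(Af)$, and (4) with $v=Af$ reads $Af\le f$. Thus $Af=f$.

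The remaining statements follow from the inequalities $H_\delta^Nv\le Ev\le A^Nv$, which hold by monotonicity. They show that $Ev\in V$. Taking suprema in $H_\delta^Nu\le H_\delta^Nv+c\rho(u,v)$, and then exchanging $u$ and $v$, proves (c). Next, $v_\delta=H_\delta^Nv_\delta\le Ef\le A^Nf=f$ for every $\delta$, so $Ef=f$. A contraction has at most one fixed point, and (d) is complete. Finally, $v\le f$ implies $Ev\le A^Nv\le f=Ef$, so (e) follows from (c). ∎

When $N=1$ we have $E=A$, and Theorem 1 contains [6, Theorem 3]. Denardo also remarks that the bound $1$ on the modulus of $H_\delta$ may be relaxed to any finite $m$ independent of $\delta$. The proof above covers that case too. The $i$th term of the sum in Lemma 1 acquires a factor $m^i$, so that $K$ becomes $(1+m+\cdots+m^{N-1})/(1-c)$, and nothing else changes.

The comparison property [6, Lemma 2(a)] and the existence of nearly optimal policies are now corollaries.

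COROLLARY 1. *Under the assumptions of Theorem 1, if $v\in V$, then $Av\le v$ implies $f\le v$, and $v\le Av$ implies $v\le f$. For each $\epsilon>0$, some policy satisfies $\rho(v_\delta,f)\le\epsilon$. A policy satisfies $v_\delta=f$ if and only if $H_\delta f=f$.*

*Proof.* The two implications are cases of (3) and (4). By (1) and (d), some $\delta$ has $f-\epsilon/K\le H_\delta f\le f$, and (b) with $v=f$ gives $\rho(v_\delta,f)\le\epsilon$. The last assertion follows from (a). ∎

**5. Successive approximations.** Part (e) says nothing about starting functions that exceed $f$ somewhere. Inequalities (3) and (4) handle these as well. The proof below adapts Denardo's device of taking a maximum of iterates, by first shifting the iterates in equal steps. The modulus of each $H_\delta$ is again at most $1$.

THEOREM 2. *Under the monotonicity and $N$-stage contraction assumptions, every $v\in V$ and every $n\ge1$ satisfy*

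$$\rho(A^nv,f)\le\frac{K}{n+1}\,\rho(v,f).$$

*Consequently, if $M$ is an integer with $M+1\ge2K$, then $\rho(A^nv,f)\le2^{-\lfloor n/M\rfloor}\rho(v,f)$.*

*Proof.* The argument for (c) shows that $A$ has modulus at most $1$. Put $\epsilon=\rho(v,f)/(n+1)$ and

$$w_k=A^kv-(n-k)\epsilon\quad(0\le k\le n),\qquad u=\max\{f,w_0,\dots,w_n\}.$$

Then $Au\ge Af=f\ge w_0-\epsilon$. For $1\le k\le n$,

$$Au\ge Aw_{k-1}\ge A^kv-(n-k+1)\epsilon=w_k-\epsilon.$$

Hence $Au\ge u-\epsilon$, and (4) gives $A^nv=w_n\le u\le f+K\epsilon$.

For the other side, put $w'_k=A^kv+(n-k)\epsilon$ and $u'=\min\{f,w'_0,\dots,w'_n\}$. The same steps with the inequalities reversed give $Au'\le u'+\epsilon$. Then (3) gives $f\le u'+K\epsilon\le A^nv+K\epsilon$, which proves the first assertion.

It follows that each block of $M$ applications of $A$ at least halves the distance to $f$. No application of $A$ increases that distance, and the second assertion follows. ∎

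**6. Examples.** The first example concerns the strength of the conclusions, and the second the need for the hypotheses.

*Example 1* (Starting above $f$). Let $\Omega$ consist of one point, so that $V$ is the real line. Fix $N\ge2$, let the decisions be the numbers $d>0$, and put

$$H_dv=\min\{(N-1)d,\ \max\{v-d,0\}\}.$$

Each $H_d$ is monotone and has modulus at most $1$. One application sends $v$ into $[0,(N-1)d]$, and $N-1$ more send it to $0$. Both assumptions therefore hold with $c=0$, and we have $K=N$ and $f=0$. For $v\le0$ we have $Av=0$. For $v>0$ the best decision is $d=v/N$, and $Av=(1-1/N)v$. So for $v>0$, inequality (4) holds with equality, and $\rho(A^Nv,f)>0=c\rho(v,f)$. The restriction $v\le f$ thus cannot be removed from (e), although Theorem 2 gives convergence without it.

*Example 2* (No one-stage modulus). Let $\Omega=\{1,2\}$, with decisions $d=1,2,\dots$ at the first point and a single decision at the second. Put $(H_dv)(1)=-1/d$. Put $(H_dv)(2)=1$ if $v(1)\ge0$, and $(H_dv)(2)=0$ otherwise. Each $H_d$ is monotone, and $H_d^2$ is the constant map with value $(-1/d,0)$. Hence $f=(0,0)$, but $Af=(0,1)$.

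Thus, when suprema are not attained, monotonicity and contraction of $H_\delta^N$ alone do not imply $Af=f$. Some control of a single stage is needed. In the proof of Theorem 1 it enters only through the sum in Lemma 1.

**Appendix.** The following theorem [4] was used once, in §2, to define $v_\delta$.

BANACH'S THEOREM. *Let $(X,\rho)$ be a nonempty complete metric space and let $0\le c<1$. If $B:X\to X$ satisfies $\rho(Bu,Bv)\le c\rho(u,v)$ for all $u,v\in X$, then $B$ has exactly one fixed point.*
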